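# On the Equivalence of Constraint Qualifications and Error Bounds for Infinite and Conic Systems of Differentiable Convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study systems of differentiable convex inequalities on a Banach space, indexed by a compact space $I$, whose constraint values lie in a given closed subspace $V$ of $C(I)$. The BCQ near a feasible point implies a Lipschitz error bound there, for all such systems, if and only if no zero set of a nonnegative function in $V$ is a limit of strictly larger ones. Suppose that this condition holds and that $V$ or the Banach space is finite-dimensional. Then the Abadie CQ at all feasible points is equivalent to the BCQ at all feasible points, to a global error bound of Robinson type, and to strong Lagrange duality for all continuous convex objectives. This extends W. Li's theorem on finite systems to differentiable cone-convex constraints over semidefinite, second-order, hyperbolicity, exponential and copositive cones. For amenable cones and analytic data the BCQ at a single point suffices, and this property characterizes amenability.

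**Keywords** infinite convex system, basic constraint qualification, Abadie constraint qualification, error bound, matrix inequality, amenable cone

**MR(2020) Subject Classification** 90C34, 90C25, 90C22; 49J52, 41A65

## 1 Introduction

Let $X$ be a real Banach space, $I$ a nonempty compact Hausdorff space, and $V$ a closed linear subspace of $C(I)$. By a *$V$-system* we mean a system

$$g_i(x)\le 0,\qquad i\in I, \tag{SCI}$$

in which each $g_i:X\to\mathbb R$ is convex and Gâteaux differentiable, and $g(x):=(i\mapsto g_i(x))$ defines a continuous map $g:X\to V$. Its solution set $S$ is assumed to be nonempty. Put $G:=\max_{i\in I}g_i$ and $G_+:=\max\{G,0\}$. The same set is then described by one inequality, in general nonsmooth:

$$G_+(x)\le 0. \tag{SSCI}$$

The space $V$ records the type of the constraints. A finite set $I$ gives ordinary convex programming. Quadratic forms on a sphere give matrix inequalities, and quadratic forms on a simplex give copositive constraints.

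The basic constraint qualification (BCQ) asks that the active gradients generate the normal cone of $S$. The Abadie CQ asks this only up to closure. Li, Nahak and Singer [1] in $\mathbb R^n$, and Ye and Li [2] in reflexive spaces, characterized both conditions by the upper semi-continuity of cone-valued maps. These properties are qualitative. Their quantitative counterpart is the *error bound at $\bar x\in S$*: for some $\tau>0$,

$$d(x,S)\le\tau\,G_+(x)\quad\text{for all $x$ near $\bar x$}. \tag{1.1}$$

W. Li [3] proved that, for finite $I$ and $X=\mathbb R^n$, (1.1) is equivalent to the Abadie CQ at all feasible points near $\bar x$. For general convex constraints the Abadie CQ, the BCQ and the error bound are distinct [4], and (1.1) is characterized by a uniform bound on the multipliers [5].

Under the Slater condition, error bounds go back to Robinson [6]. Without it, Hölder and more general bounds are known for affine constraints over the semidefinite cone [7, 8], amenable cones [9] and the exponential cone [10]. Pataki [11] characterized the linear matrix inequalities that have strong duality for every linear objective.

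This leads to the question of which infinite systems obey W. Li's theorem. We answer it in terms of $V$. Say that $V$ has the *zero isolation property* (ZIP) if no zero set of a nonnegative function in $V$ is a limit of strictly larger such sets (Definition 2.2). Section 3 contains the following results.

- The BCQ near $\bar x$ implies (1.1), for all $V$-systems, if and only if $V$ has the ZIP (Theorems 3.1 and 3.3).
- If $V$ has the ZIP and $X$ or $V$ is finite-dimensional, the Abadie CQ near $\bar x$ already suffices. At all feasible points, it is then equivalent to a global error bound of Robinson type and to strong duality (Theorem 3.2).

In Section 4 we verify the ZIP for amenable cones, three-dimensional cones, copositive cones and their finite products. For polynomial dependence on an index ranging over a polytope, it holds exactly up to degree two. We also show that a cone is amenable if and only if it is facially exposed and has the ZIP. For such cones and analytic data, the BCQ at one point implies the global error bound. Section 5 treats the strong CHIP and best approximation.

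The proofs use two classical ideas. One is Robinson's argument along segments [6]. The other is to single out the constraints that vanish on all of $S$, as in facial reduction [12] and the method of immobile indices [13]. A condition resembling the ZIP, on limits of extreme rays of a dual cone, occurs in Sung and Tam's work on projectional exposedness [14].

## 2 Preliminaries

We write $B$ for the closed unit ball, $\operatorname{ri}$ for relative interior, and $\operatorname{cone}A$ for the convex cone generated by $A\cup\{0\}$. The tangent and normal cones of $S$ at $x$ are $T_S(x)$ and $N_S(x)$. For $x\in S$, put

$$I(x):=\{i\in I:g_i(x)=0\},\qquad N'(x):=\operatorname{cone}\{\nabla g_i(x):i\in I(x)\}.$$

The subdifferential formula for a compactly indexed maximum [15, Theorem 2.4.18] gives

$$\partial G_+(x)=\overline{\operatorname{conv}}^{\,w^*}\big(\{0\}\cup\{\nabla g_i(x):i\in I(x)\}\big). \tag{2.1}$$

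Consequently,

$$N'(x)\subseteq\operatorname{cone}\partial G_+(x)\subseteq\overline{N'(x)}^{\,w^*}\subseteq N_S(x). \tag{2.2}$$

**Definition 2.1** *Let $x\in S$.*

(i) *(SCI) satisfies the BCQ at $x$ if $N_S(x)=N'(x)$.*

(ii) *(SSCI) satisfies the BCQ at $x$ if $N_S(x)=\operatorname{cone}\partial G_+(x)$.*

(iii) *(SCI) satisfies the Abadie CQ at $x$ if $N_S(x)=\overline{N'(x)}^{\,w^*}$, or equivalently,*
$$T_S(x)=\{d:\langle\nabla g_i(x),d\rangle\le0\ \text{ for all } i\in I(x)\}.$$

When no system is named, the qualifications refer to (SCI).

**Remark 2.1** (a) Suppose that $X$ or $V$ is finite-dimensional. Then the gradients $\nabla g_i(x)$, $i\in I$, span a finite-dimensional space. The function
$$i\mapsto\langle\nabla g_i(x),d\rangle=\inf_{t>0}\frac{g_i(x+td)-g_i(x)}{t}$$
is upper semi-continuous, and replacing $d$ by $-d$ shows that it is continuous. Hence the convex hull in (2.1) is compact, and $N'(x)=\operatorname{cone}\partial G_+(x)$. So the two versions of the BCQ coincide.

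(b) If (1.1) holds, then for $x\in S$ near $\bar x$,
$$\{p\in N_S(x):\|p\|\le1\}=\partial d(\cdot,S)(x)\subseteq\tau\,\partial G_+(x).$$
Thus (SSCI) satisfies the BCQ at these points.

Let $V_+$ be the cone of nonnegative functions in $V$. For $v\in V_+$, we call $Z(v):=\{i\in I:v(i)=0\}$ a *zero set* of $V$.

**Definition 2.2** *A zero set $Z$ is isolated if there is an open set $U\supseteq Z$ such that no zero set $Z'$ satisfies $Z\subsetneq Z'\subseteq U$. The space $V$ has the ZIP if all its zero sets are isolated.*

Let $c\in V_+$. By compactness, the sets $\{c<\delta\}$, $\delta>0$, form a base of neighbourhoods of $Z(c)$. Therefore $Z(c)$ is isolated if and only if there is $\delta>0$ such that

$$v\in V_+,\quad Z(v)\supsetneq Z(c)\quad\Longrightarrow\quad\max_{Z(v)}c\ge\delta. \tag{2.3}$$

**Example 2.1** If $I$ is finite, the ZIP holds with $U=Z$. It also holds for the quadratic forms on the unit sphere of $\mathbb R^m$. There the zero sets are the unit spheres of subspaces, and a strictly larger subspace contains a unit vector orthogonal to the smaller one.

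**Lemma 2.1** *If $c\in V$, $v\in V_+$ and $Z(v)\ne\emptyset$, then*
$$\lim_{h\downarrow0}\,h^{-1}\max_I(hc-v)=\max_{Z(v)}c.$$

*Proof* Denote the right side by $m$. Clearly $\max_I(c-v/h)\ge m$. For $\eta>0$, the function $v$ is bounded away from zero on the compact set $\{c\ge m+\eta\}$. Hence $\max_I(c-v/h)\le m+\eta$ for small $h$. ∎

## 3 Characterizations of the Error Bound

Fix a $V$-system, and put

$$I_0:=\bigcap_{x\in S}I(x),\qquad S_0:=\{x\in S:I(x)=I_0\},\qquad L:=\overline{\operatorname{span}}\,(S-S).$$

Let $M:=S+L$ be the closed affine hull of $S$, and let $\operatorname{rb}S$ be the boundary of $S$ in $M$. If $i\in I_0$, then $g_i$ vanishes on every segment in $S$. Differentiability therefore gives

$$\nabla g_i(x)\in L^\perp\qquad(i\in I_0,\ x\in S). \tag{3.1}$$

**Lemma 3.1** *If $V$ has the ZIP, then $S_0$ is dense and relatively open in $S$.*

*Proof* There is no strictly decreasing sequence of zero sets $Z(v_n)$. Otherwise, scale so that $\|v_n\|\le2^{-n}$. Then $c:=\sum v_n\in V_+$ has $Z(c)=\bigcap Z(v_n)$. By compactness every neighbourhood of $Z(c)$ contains some $Z(v_n)$, contrary to the ZIP.

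Since $I(x)=Z(-g(x))$, some $x_0\in S$ therefore has a minimal active set. For $x\in S$ and $0<t<1$, convexity gives
$$I((1-t)x+tx_0)\subseteq I(x)\cap I(x_0).$$
By minimality the left side equals $I(x_0)$. Hence $I(x_0)=I_0$, and all these points belong to $S_0$. This proves density.

Now let $z\in S_0$, and take $\delta$ from (2.3) for $c=-g(z)$. If $x\in S\setminus S_0$, some $i\in I(x)$ satisfies
$$\delta\le -g_i(z)=g_i(x)-g_i(z)\le\|g(x)-g(z)\|.$$
This is impossible for $x$ close to $z$. ∎

**Lemma 3.2** *Suppose that $L^\perp\subseteq\operatorname{cone}\partial G_+(\hat x)$ for some $\hat x\in S$. This holds, in particular, if (SSCI) satisfies the BCQ at $\hat x$. Then there is $\kappa>0$ such that*

$$d(x,M)\le\kappa\,G_+(x)\quad\text{for all }x\in X. \tag{3.2}$$

*Proof* The particular case follows from $L^\perp\subseteq N_S(\hat x)$. The set $L^\perp\cap\partial G_+(\hat x)$ is closed, convex and absorbing in the Banach space $L^\perp$. By Baire's theorem it contains a ball of some radius $1/\kappa$ about the origin. Thus
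$$d(x,M)=\max\{\langle p,x-\hat x\rangle:p\in L^\perp,\ \|p\|\le1\}\le\kappa\,G_+(x).\qquad∎$$

**Lemma 3.3** *Let $V$ have the ZIP, and let $W$ be an open convex set meeting $S$. If the Abadie CQ holds at every point of $S\cap W$, then*

$$S_0\cap W\cap\operatorname{rb}S=\emptyset. \tag{3.3}$$

*If, in addition, $X$ or $V$ is finite-dimensional, then (3.2) holds.*

*Proof* By (3.1) and the Abadie CQ,
$$N_S(z)=\overline{N'(z)}^{\,w^*}=L^\perp\qquad(z\in S_0\cap W).$$
By the Hahn–Banach theorem, no such $z$ is a support point of $S$ in $M$. The Bishop–Phelps theorem [16] says that these support points are dense in $\operatorname{rb}S$. Since $S_0\cap W$ is relatively open in $S$, (3.3) follows.

For the last assertion, choose $z\in S_0\cap W$ by Lemma 3.1. Then $N'(z)$ is a finite-dimensional convex cone whose closure is the subspace $L^\perp$. Hence $N'(z)=L^\perp$, and Lemma 3.2 applies. ∎

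The next lemma combines the estimates along $M$ and transversal to $M$.

**Lemma 3.4** *Let $V$ have the ZIP, let $W$ be open and convex, and let $x_0\in S_0\cap W$. Assume (3.2) and (3.3). Then there is $\gamma>0$ such that*

$$x\in S+\gamma\,G_+(x)\,(S-x_0+B) \tag{3.4}$$

*and*

$$d(x,S)\le\gamma\,(1+\|x-x_0\|)\,G_+(x) \tag{3.5}$$

*for all $x$ in a neighbourhood of $S\cap W$. If $W=X$, both hold for all $x\in X$.*

*Proof* Translate so that $x_0=0$. Then $M=L$, and the sets $\lambda S$ increase with $\lambda>0$. Take $\delta$ from (2.3) for $c=-g(0)$. We first show that

$$y\in\big(1+G_+(y)/\delta\big)S\qquad(y\in L\cap W). \tag{3.6}$$

We may assume that $y\notin S$. Let $t<1$ be the largest number in $[0,1]$ with $ty\in S$. Then $ty\in W\cap\operatorname{rb}S$, so $I(ty)\supsetneq I_0$ by (3.3). By (2.3) there is $i\in I(ty)$ with $g_i(0)\le-\delta$. Convexity yields
$$0=g_i(ty)\le t\,G(y)-(1-t)\delta.$$
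Thus $t>0$ and $1/t\le1+G(y)/\delta$, which proves (3.6).

Choose $\rho>0$ with $G\le1$ on $\rho B$, and put $a:=2\kappa/\rho$. The assertions are trivial for $x\in S$, so let $r:=G(x)>0$. By (3.2), $x=x'+e$ with $x'\in L$ and $\|e\|\le2\kappa r$. Put
$$w:=-\frac{e}{ar}\in\rho B,\qquad y:=\frac{x'}{1+ar}=\frac{x+ar\,w}{1+ar}\in L.$$
By convexity,
$$G_+(y)\le\frac{(1+a)r}{1+ar}.$$
If $x\to\bar x\in S\cap W$, then $y\to\bar x$. Hence $y\in W$ for all $x$ under consideration, and (3.6) gives
$$x'\in\big(1+ar+(1+a)r/\delta\big)S.$$

With $\gamma:=\max\{2\kappa,\ a+(1+a)/\delta\}$, we obtain $x=(1+\gamma r)s+\gamma rb$ for some $s\in S$ and $b\in B$. This proves (3.4). Moreover,
$$x-s=\frac{\gamma r}{1+\gamma r}\,(x+b),$$
which proves (3.5). ∎

We can now prove the local theorem.

**Theorem 3.1** *Let $V$ have the ZIP, let (SCI) be a $V$-system on a Banach space $X$, and let $\bar x\in S$. We compare four conditions.*

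(i) *The error bound (1.1) holds at $\bar x$.*

(ii) *(SSCI) satisfies the BCQ at all points of $S$ near $\bar x$.*

(iii) *(SCI) satisfies the BCQ at all points of $S$ near $\bar x$.*

(iv) *(SCI) satisfies the Abadie CQ at all points of $S$ near $\bar x$.*

*Then*

(1) (iii) ⟹ (i) ⟺ (ii) ⟹ (iv);

(2) *all four are equivalent if $X$ or $V$ is finite-dimensional.*

*Proof* (1) The implications (iii) ⟹ (ii) ⟹ (iv) follow from (2.2), and (i) ⟹ (ii) is Remark 2.1(b). Assume (ii), and let $W$ be a small open ball about $\bar x$. Lemmas 3.2 and 3.3 give (3.2) and (3.3), and Lemma 3.1 provides $x_0\in S_0\cap W$. Now (3.5) gives (i).

(2) Under (iv), Lemma 3.3 gives both (3.2) and (3.3), so (i) follows in the same way. Conditions (ii) and (iii) coincide by Remark 2.1(a). ∎

The global version requires neither reflexivity of $X$ nor boundedness of $S$.

**Theorem 3.2** *Let $V$ have the ZIP, and let (SCI) be a $V$-system on a Banach space $X$. We compare four conditions.*

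(i) *There is $\tau>0$ such that*
$$d(x,S)\le\tau\,(1+\|x\|)\,G_+(x)\quad\text{for all }x\in X. \tag{3.7}$$

(ii) *(SSCI) satisfies the BCQ at every point of $S$.*

(iii) *For every continuous convex $f:X\to\mathbb R$ that is bounded below on $S$, there is a nonnegative Radon measure $\mu$ on $I$ with*
$$\inf_Sf=\inf_{x\in X}\Big(f(x)+\int_Ig_i(x)\,d\mu(i)\Big).$$

(iv) *(SCI) satisfies the Abadie CQ at every point of $S$.*

*Then*

(1) (i) ⟺ (ii) ⟺ (iii) ⟹ (iv);

(2) *if $X$ or $V$ is finite-dimensional, all four are equivalent to the BCQ for (SCI) at every point of $S$;*

(3) *if $V$ is finite-dimensional, $\mu$ in* (iii) *can be taken with finite support.*

*Proof* The argument for Theorem 3.1, with $W=X$, proves all the relations that do not involve (iii). It also shows that (ii) implies (3.4) on $X$.

(ii) ⟹ (iii). Put $\alpha:=\inf_Sf$. Separating the strict epigraph of $f$ from $S\times(-\infty,\alpha]$ gives a continuous affine function $\ell\le f$ with $\ell\ge\alpha$ on $S$. Applying $\ell$ to (3.4), we get
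$$f(x)\ge\ell(x)\ge\alpha-\lambda G_+(x),\qquad\text{where }\lambda:=\gamma\big(\ell(x_0)-\alpha+\|\nabla\ell\|\big).$$

Let $\mathcal M$ be the weak* compact convex set of nonnegative Radon measures of mass at most $\lambda$. Then $\lambda G_+(x)=\max_{\mu\in\mathcal M}\int g(x)\,d\mu$. The function $f(x)+\int g(x)\,d\mu$ is convex in $x$, and affine and weak* continuous in $\mu$. The minimax theorem [17] gives
$$\max_{\mu\in\mathcal M}\ \inf_{x\in X}\Big(f(x)+\int g(x)\,d\mu\Big)=\inf_X\,(f+\lambda G_+)\ge\alpha.$$
The reverse inequality follows by restricting $x$ to $S$.

(iii) ⟹ (ii). Let $x\in S$ and $p\in N_S(x)$, and take $f=-p$. Then $\langle p,z-x\rangle\le\mu(I)\,G_+(z)$ for all $z\in X$. Hence $p\in\operatorname{cone}\partial G_+(x)$.

Finally, if $\dim V<\infty$, the evaluation functionals have a compact convex hull in $V^*$. Integration against $\mu$ therefore agrees on $V$ with a finite nonnegative combination of evaluations. This proves (3). ∎

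The ZIP cannot be weakened, even for smooth systems in the plane.

**Theorem 3.3** *If $V$ fails the ZIP, there is a $V$-system with $g:\mathbb R^2\to V$ of class $C^\infty$ that satisfies the BCQ at every feasible point and has no error bound at the feasible point $0$.*

*Proof* By (2.3), there are $c_0,v_n\in V_+$ with $Z(v_n)\supsetneq Z(c_0)$ such that each neighbourhood of $Z(c_0)$ contains all but finitely many $Z(v_n)$. Scale so that $\|v_n\|\le2^{-n}$, and put $c:=c_0+\sum_{n\ge1}v_n$. Then $Z(c)=Z(c_0)$ and
$$0<\delta_n:=\max_{Z(v_n)}c\longrightarrow0.$$

Let $s_n:=2^{-n}$. Choose nonnegative functions $\varphi_n\in C^\infty(\mathbb R)$ with disjoint compact supports such that $\varphi_n(s_n)>0$ and $|\varphi_n^{(k)}|\le1$ for $0\le k\le n+1$. Define
$$\Phi(s):=\sum_{n\ge1}\varphi_n(s)\,v_n,\qquad g(s,t):=(s^2-t)\,c-\Phi(s).$$
The series and all its differentiated series converge uniformly, so $g$ is of class $C^\infty$. Since $\Phi''(s)\le\sum v_n\le c$ on $I$, every $g_i$ is convex.

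For each $s$, the function $\Phi(s)$ is a nonnegative multiple of a single $v_n$. Hence there is an index $i=i(s)$ with $\Phi(s)(i)=0<c(i)$. It follows that
$$S=\{(s,t):t\ge s^2\}.$$
The index $i(s)$ is active at $(s,s^2)$, and the nonnegative function $\Phi(\cdot)(i)$ has derivative zero at $s$. Thus $\nabla g_i(s,s^2)=c(i)(2s,-1)$, and this vector generates $N_S(s,s^2)$. So the BCQ holds on the boundary of $S$. At interior points it follows from (2.2).

By Lemma 2.1, there are $h_n\in(0,1/n)$ such that $x_n:=(s_n,s_n^2-h_n)$ satisfies
$$G(x_n)=\max_I\big(h_nc-\varphi_n(s_n)v_n\big)\le2\delta_nh_n.$$
Since $S$ lies above its tangent line at $(s_n,s_n^2)$, we have $d(x_n,S)\ge h_n/2$. As $x_n\to0$ and $\delta_n\to0$, (1.1) fails at $0$. ∎

**Remark 3.1** (a) Differentiability cannot be omitted, even for one inequality. For the system just constructed, (SSCI) satisfies the BCQ everywhere and has no error bound at $0$.

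(b) The dimension assumption in Theorem 3.1(2) is also needed. Let $I$ be the unit ball of $\ell_2$ with the weak topology, and let $V$ consist of the continuous linear functionals. Then $V_+=\{0\}$, so the ZIP holds. If $T$ is an injective compact operator on $\ell_2$, the system $\langle i,Tx\rangle\le0$ satisfies the Abadie CQ but has no error bound.

## 4 Polynomial and Conic Systems

We first consider constraints that depend polynomially on the index.

**Proposition 4.1** *Let $I\subset\mathbb R^n$ be a polytope of positive dimension, and let $V$ consist of the polynomials of degree at most $d$ on $I$. Then $V$ has the ZIP if and only if $d\le2$.*

*Proof* If $d\ge3$, take an affine function $\ell$ with $\ell(I)=[0,1]$. The functions $\ell(\ell-1/k)^2$ show that $Z(\ell)$ is not isolated.

Let $d\le2$, and suppose that a zero set $Z$ is not isolated. Then there are zero sets $Z_k=Z(v_k)\supsetneq Z$ such that

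$$q_k\in Z_k\text{ for all }k\quad\Longrightarrow\quad\text{every cluster point of }(q_k)\text{ lies in }Z. \tag{4.1}$$

Pick $t_k\in Z_k\setminus Z$. After passing to a subsequence, all $t_k$ lie in the relative interior of one face $Q$ of $I$. The restriction of $v_k$ to $\operatorname{aff}Q$ has the local minimum $0$ at $t_k$, so it is a positive semidefinite quadratic form in $t-t_k$. Hence $Z_k\cap Q=A_k\cap Q$ for an affine subspace $A_k$.

By (4.1), the set $D:=Z\cap Q$ is nonempty. Since $Q\cap\operatorname{aff}D\subseteq Z_k$ for all $k$, (4.1) also gives $D=Q\cap\operatorname{aff}D$. Thus $D$ is convex and $t_k\notin\operatorname{aff}D$. Write $t_k=p_k+h_k$, where $p_k$ is the orthogonal projection of $t_k$ onto $\operatorname{aff}D$ and $h_k\ne0$.

Fix $t\in\operatorname{ri}D$. The convex cone $T_Q(t)$ contains $t_k-t$ and $t-p_k$, and hence contains $h_k$. Because $Q$ is a polytope, there is $\rho>0$ with $t+(T_Q(t)\cap\rho B)\subseteq Q$. Therefore
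$$q_k:=t+\rho\,h_k/\|h_k\|\in Q\cap A_k\subseteq Z_k.$$
By (4.1), a cluster point of $(q_k)$ belongs to $D$. But its distance from $\operatorname{aff}D$ is $\rho$, a contradiction. ∎

For the rest of this section, $K$ is a closed convex cone in a finite-dimensional Euclidean space $Y$, with dual cone $K^*$. A *conic system* is a constraint

$$\Psi(x)\in-K, \tag{4.2}$$

where $\Psi:X\to Y$ is continuous and Gâteaux differentiable, and $\langle u,\Psi(\cdot)\rangle$ is convex for every $u\in K^*$. This is a $V$-system, with $I=K^*\cap B$ and $V$ the space of linear functions on $I$. Here
$$G_+(x)=d(\Psi(x),-K),\qquad N'(x)=\Psi'(x)^*\big(K^*\cap\Psi(x)^\perp\big).$$

We say that $K$ has the ZIP if this space $V$ does. Geometrically, this means that *no exposed face of $K^*$ is a limit of strictly larger exposed faces.*

For $c,y\in K$, put
$$F_c:=K\cap(K^*\cap c^\perp)^\perp,\qquad\theta(y,c):=\max\{\langle u,c\rangle:u\in K^*\cap y^\perp,\ \|u\|\le1\}.$$
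Then $F_c$ is the smallest exposed face of $K$ containing $c$, and $y\in F_c$ if and only if $Z(y)\supseteq Z(c)$. By (2.3), $Z(c)$ is isolated exactly when the nonzero values of $\theta(\cdot,c)$ on $F_c$ are bounded away from zero.

Following Lourenço [9], $K$ is *amenable* if each face $F$ admits $\kappa>0$ with

$$d(y,F)\le\kappa\,d(y,K)\quad\text{for all }y\in\operatorname{span}F. \tag{4.3}$$

Polyhedral, second-order and positive semidefinite cones are amenable [9], as are all hyperbolicity cones [18].

**Proposition 4.2** *The following cones have the ZIP:*

(a) *amenable cones;*

(b) *cones of dimension at most three, in particular the exponential cone;*

(c) *the cone of copositive $m\times m$ matrices, for every $m$;*

(d) *finite products of cones with the ZIP.*

*Hence all the equivalences in Theorems 3.1 and 3.2 hold for conic systems over these cones, on every Banach space.*

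*Proof* (a) Every zero set has the form $Z(c)$ with $c\in\operatorname{ri}F$ and $F=F_c$. Choose $\rho>0$ such that $(c+\rho B)\cap\operatorname{span}F\subseteq F$. Points of $\operatorname{ri}F$ have the same zero set as $c$, so let $y\in F\setminus\operatorname{ri}F$.

There is a unit vector $w\in\operatorname{span}F$ that is nonnegative on $F$ and orthogonal to $y$. Since $c-\rho w\in F$, we have $\langle w,c\rangle\ge\rho$. For $h>0$, (4.3) gives
$$h\rho\le d(y-hc,F)\le\kappa\,d(y-hc,K)=\kappa\max_{u\in K^*\cap B}\langle u,hc-y\rangle.$$
Lemma 2.1 now yields

$$\theta(y,c)\ge\rho/\kappa\qquad(y\in F\setminus\operatorname{ri}F). \tag{4.4}$$

(b) The face $F=K$ satisfies (4.3), so the preceding argument applies to it. Every other face $F$ has dimension at most two, and hence has finitely many faces. The set $Z(y)$ is constant on the relative interior of each of them. Thus $\theta(\cdot,c)$ takes finitely many values on $F$.

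(c) Let $\Delta$ be the standard simplex in $\mathbb R^m$. The elements of $K^*$ are the sums $u=\sum\lambda_jt_jt_j^{\mathsf T}$ with $\lambda_j>0$ and $t_j\in\Delta$. The entries of $u$ are nonnegative and add up to $\sum\lambda_j$, so $\|u\|$ is comparable to $\sum\lambda_j$. For $y\in K$, we have $u\perp y$ if and only if $t_j^{\mathsf T}yt_j=0$ for all $j$.

It follows that $\theta(y,c)$ is comparable, with constants depending only on $m$, to
$$\max\{t^{\mathsf T}ct:t\in\Delta,\ t^{\mathsf T}yt=0\},$$
where an empty maximum is $0$. Also, $y\in F_c$ means that every zero of $t^{\mathsf T}ct$ in $\Delta$ is a zero of $t^{\mathsf T}yt$. Proposition 4.1 and (2.3) give the assertion.

(d) For two factors, $F_{(c_1,c_2)}=F_{c_1}\times F_{c_2}$ and $\theta^2=\theta_1^2+\theta_2^2$. ∎

For analytic data, amenability is exactly what allows the BCQ to be tested at a single point.

**Theorem 4.1** *The following conditions on $K$ are equivalent.*

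(i) *$K$ is amenable.*

(ii) *Every face of $K$ is exposed, and $K$ has the ZIP.*

(iii) *For every conic system (4.2) on a Banach space, with $\Psi$ real analytic on each line, the BCQ at one feasible point implies the global error bound (3.7).*

*Proof* (i) ⟹ (ii). The ZIP is Proposition 4.2(a). Facial exposedness is known [9], and it also follows from (4.4). Indeed, let $y$ lie in the relative interior of a face $F'$, and take $c\in\operatorname{ri}F_y$. Then $\theta(y,c)=0$, so $y\in\operatorname{ri}F_y$ and $F'=F_y$.

(ii) ⟹ (iii). Lemma 3.2 gives (3.2). By Lemmas 3.1 and 3.4, it remains to prove (3.3) with $W=X$.

Let $z\in S_0$, and put $c:=-\Psi(z)$ and $F:=F_c$. Facial exposedness gives $c\in\operatorname{ri}F$. For $x\in S$ we have $I(x)\supseteq I(z)$, so $-\Psi(x)\in F$.

Since $S$ is convex, each point of $\operatorname{aff}S\setminus S$ lies on a line meeting $S$ in a nontrivial segment. If $w\perp F$, the analytic function $\langle w,\Psi(\cdot)\rangle$ vanishes on that segment, and hence on the line. By continuity, $\Psi(M)\subseteq\operatorname{span}F$. Since $c\in\operatorname{ri}F$, it follows that $-\Psi(x)\in F$ for all $x\in M$ near $z$. Thus $z\notin\operatorname{rb}S$.

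(iii) ⟹ (i). Given a face $F$, take $X=\operatorname{span}F$ and $\Psi(x)=-x$. Then $S=F$, and the BCQ holds at each point of $\operatorname{ri}F$. By homogeneity, (3.7) gives (4.3). ∎

There are facially exposed cones that are not amenable [19]. By Theorem 4.1, they fail the ZIP.

We record the results for matrix inequalities, together with a gap in the possible Hölder exponents.

**Corollary 4.1** *Let $\Psi$ map a Banach space into the symmetric $m\times m$ matrices. Suppose that $\Psi$ is continuous, Gâteaux differentiable and convex for the Loewner order. Let $S=\{x:\Psi(x)\preceq0\}$ and $\bar x\in S$. The following are equivalent.*

(i) *For some $\tau>0$, $d(x,S)\le\tau\,[\lambda_{\max}(\Psi(x))]_+$ near $\bar x$.*

(ii) *The Abadie CQ holds at all feasible points near $\bar x$.*

(iii) *The BCQ holds at all feasible points near $\bar x$.*

*If $\Psi$ is of class $C^2$, they are also equivalent to:*

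(iv) *For some $\tau>0$ and $q>1/2$, $d(x,S)\le\tau\,[\lambda_{\max}(\Psi(x))]_+^{\,q}$ near $\bar x$.*

*If $\Psi$ is real analytic on each line,* (i)–(iii) *are equivalent to:*

(v) *The BCQ holds at some point of $S$.*

*Proof* Indexing the system by the unit sphere or by $K^*\cap B$ gives the same cones $N'(x)$ and comparable residuals. By Theorems 3.1 and 4.1, only (iv) ⟹ (ii) needs proof.

Let $z\in S$ be near $\bar x$, and put $E:=\ker\Psi(z)$. Let $d$ be such that the quadratic form $H:=\Psi'(z)d$ is nonpositive on $E$. We must show that $d\in T_S(z)$. Choose $\sigma>0$ with $\Psi(z)\preceq-\sigma\,\mathrm{Id}$ on $E^\perp$. For $t>0$ and a unit vector $u$ with component $w$ in $E^\perp$,
$$u^{\mathsf T}(\Psi(z)+tH)u\le-\sigma\|w\|^2+3t\|H\|\,\|w\|\le\frac{9\|H\|^2}{4\sigma}\,t^2.$$
Hence $[\lambda_{\max}(\Psi(z+td))]_+=O(t^2)$. By (iv), $d(z+td,S)=O(t^{2q})=o(t)$, as required. ∎

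**Remark 4.1** In (v), the BCQ cannot be replaced by the Abadie CQ. Every linear $\Psi$ satisfies the Abadie CQ at the origin. However, $\Psi(s,t)=\begin{pmatrix}0&s\\ s&t\end{pmatrix}$ has no error bound at $(0,-1)$.

## 5 The Strong CHIP and Best Approximation

Let $C_1,\dots,C_m$ be closed convex sets with nonempty intersection $C$. The family has the *CHIP* at $x\in C$ if $T_C(x)=\bigcap_jT_{C_j}(x)$, and the *strong CHIP* at $x$ if $N_C(x)=\sum_jN_{C_j}(x)$. Bounded linear regularity implies both properties [20], and the three notions are distinct in general [4]. They coincide for *spectrahedra*, that is, solution sets of affine matrix inequalities.

**Theorem 5.1** *For spectrahedra $C_1,\dots,C_m\subseteq\mathbb R^n$ with nonempty intersection $C$, the following are equivalent.*

(i) *The CHIP holds at every point of $C$.*

(ii) *The strong CHIP holds at every point of $C$.*

(iii) *The strong CHIP holds at some point of $C$.*

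(iv) *For some $\tau>0$, $d(x,C)\le\tau(1+\|x\|)\max_jd(x,C_j)$ for all $x\in\mathbb R^n$.*

*Proof* Write $C_j=\{x:\Psi_j(x)\preceq0\}$ with $\Psi_j$ affine. Append to $\Psi_j$ diagonal entries $\pm\ell$, where $\ell$ runs through finitely many affine equations defining $\operatorname{aff}C_j$. The enlarged system satisfies the BCQ on $\operatorname{ri}C_j$, and hence on all of $C_j$ by Corollary 4.1.

The block diagonal system with blocks $\Psi_1,\dots,\Psi_m$ therefore has $N'(x)=\sum_jN_{C_j}(x)$ on $C$. Its Abadie CQ is the CHIP, and its BCQ is the strong CHIP. Since the $\Psi_j$ are affine, its residual is at most a constant multiple of $\max_jd(x,C_j)$.

Theorem 3.2 now gives (i) ⟹ (ii). The implication (ii) ⟹ (iii) is immediate, and Theorem 4.1 gives (iii) ⟹ (iv). Finally, assume (iv) and let $d\in\bigcap_jT_{C_j}(x)$. Then $d(x+td,C)=o(t)$ as $t\downarrow0$, which proves (i). ∎

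We close with the two characterizations studied in [2]. Let $X$ be reflexive and smooth, with normalized duality map $J$, and let $P_S(x)$ be the set of best approximations to $x$ from $S$. We use the following results.

- By [2, Corollary 3.1], the BCQ holds at a boundary point $x_0$ of $S$ if and only if the multifunctions
$$z\mapsto\operatorname{cone}\partial G(z),\qquad z\mapsto\operatorname{cone}\{\nabla g_i(z):g_i(z)=G(z)\} \tag{5.1}$$
are (W)-upper Kuratowski semi-continuous at $x_0$, that is, sequentially norm-to-weak closed there.
- By [21] and [2, Theorem 4.1], the BCQ holds at $x_0\in S$ if and only if, for every $x\in X$,
$$x_0\in P_S(x)\iff J(x-x_0)\in N'(x_0). \tag{5.2}$$

Combining them with Theorem 3.1(2) shows that, under the ZIP, both qualitative properties are equivalent to the error bound.

**Corollary 5.1** *Let $X$ be reflexive and smooth, let $V$ have the ZIP, and suppose that $X$ or $V$ is finite-dimensional. For a $V$-system and $\bar x\in S$, the following are equivalent.*

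(i) *The error bound (1.1) holds at $\bar x$.*

(ii) *Both multifunctions in (5.1) are (W)-upper Kuratowski semi-continuous at all boundary points of $S$ near $\bar x$.*

(iii) *The characterization (5.2) holds for all $x\in X$ and all $x_0\in S$ near $\bar x$.*

## References

[1] Li, W., Nahak, C., Singer, I.: Constraint qualifications for semi-infinite systems of convex inequalities. *SIAM J. Optim.*, **11**, 31–52 (2000)

[2] Ye, X. T., Li, C.: On basic constraint qualifications for infinite system of convex inequalities in Banach spaces. *Acta Math. Sin. (Engl. Ser.)*, **23**, 65–76 (2007)

[3] Li, W.: Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities. *SIAM J. Optim.*, **7**, 966–978 (1997)

[4] Bauschke, H. H., Borwein, J. M., Tseng, P.: Bounded linear regularity, strong CHIP, and CHIP are distinct properties. *J. Convex Anal.*, **7**, 395–412 (2000)

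[5] Zheng, X. Y., Ng, K. F.: Metric regularity and constraint qualifications for convex inequalities on Banach spaces. *SIAM J. Optim.*, **14**, 757–772 (2004)

[6] Robinson, S. M.: An application of error bounds for convex programming in a linear space. *SIAM J. Control*, **13**, 271–273 (1975)

[7] Sturm, J. F.: Error bounds for linear matrix inequalities. *SIAM J. Optim.*, **10**, 1228–1248 (2000)

[8] Nishijima, M., Li, G., Lourenço, B. F.: Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness. arXiv:2608.09013 (2026)

[9] Lourenço, B. F.: Amenable cones: error bounds without constraint qualifications. *Math. Program.*, **186**, 1–48 (2021)

[10] Lindstrom, S. B., Lourenço, B. F., Pong, T. K.: Error bounds, facial residual functions and applications to the exponential cone. *Math. Program.*, **200**, 229–278 (2023)

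[11] Pataki, G.: Bad semidefinite programs: they all look the same. *SIAM J. Optim.*, **27**, 146–172 (2017)

[12] Borwein, J. M., Wolkowicz, H.: Regularizing the abstract convex program. *J. Math. Anal. Appl.*, **83**, 495–530 (1981)

[13] Kostyukova, O. I., Tchemisova, T. V., Dudina, O. S.: Immobile indices and CQ-free optimality criteria for linear copositive programming problems. *Set-Valued Var. Anal.*, **28**, 89–107 (2020)

[14] Sung, C. H., Tam, B. S.: A study of projectionally exposed cones. *Linear Algebra Appl.*, **139**, 225–252 (1990)

[15] Zălinescu, C.: Convex Analysis in General Vector Spaces, World Scientific, River Edge, NJ, 2002

[16] Phelps, R. R.: Convex Functions, Monotone Operators and Differentiability, Lecture Notes in Math., 1364, Springer-Verlag, Berlin, 1989

[17] Fan, K.: Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.*, **39**, 42–47 (1953)

[18] Lourenço, B. F., Roshchina, V., Saunderson, J.: Hyperbolicity cones are amenable. *Math. Program.*, **204**, 753–764 (2024)

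[19] Lourenço, B. F., Roshchina, V., Saunderson, J.: Amenable cones are particularly nice. *SIAM J. Optim.*, **32**, 2347–2375 (2022)

[20] Bauschke, H. H., Borwein, J. M., Li, W.: Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. *Math. Program.*, **86**, 135–160 (1999)

[21] Li, C., Ng, K. F.: Constraint qualification, the strong CHIP, and best approximation with convex constraints in Banach spaces. *SIAM J. Optim.*, **14**, 584–607 (2003)
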